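# The long-run behavior of GANs training under the fluctuation-dissipation schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Guo proposed to cut the learning rate in GANs training whenever a fluctuation-dissipation relation nearly holds on the current minibatch. This paper studies where this schedule leads and how fast. When the test statistic is nondegenerate at a stable equilibrium, the cuts follow a clock that ignores the stability of the game, and we find the exact almost sure convergence exponent. When the generator matches the data and the last layer of the discriminator vanishes, the statistic degenerates. Under explicit conditions on the noise, the error after $t$ steps is then at least of order $1/\log t$. For a one-dimensional Wasserstein GAN with a moderate gradient penalty, training almost surely stops at a wrong generator.

## 1 Introduction

A generative adversarial network (GAN) fits a distribution through a zero-sum game between a generator and a discriminator (Goodfellow et al., 2014). Both players follow stochastic gradients. At a constant learning rate their parameters keep fluctuating, so accurate training needs a rule for lowering the rate.

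Cao and Guo (2020) approximate this training by stochastic differential equations (SDEs), whose invariant measures satisfy fluctuation-dissipation relations (FDRs). Their closing remark turns one FDR into a schedule: estimate both sides on the current minibatch, and multiply the learning rate by $1-\delta$ when their ratio is within $\epsilon$ of one. The FDR describes a stationary state at a fixed learning rate, while the schedule keeps changing that rate. *Does training under this schedule converge, and how fast?*

**Our work.** The answer depends on the law of the test statistic at the equilibrium.

a) At a stable *regular* equilibrium, the schedule behaves like the learning rate $a/t$, for an explicit $a$ that does not involve the Jacobian of the game. The convergence exponent is exactly $\min\{1/2,a\lambda\}$, where $\lambda$ is the slowest relaxation rate (Theorem 3.1).

b) At a *singular* equilibrium, the type that arises in well-specified GANs, the error is at least of order $1/\log t$ (Theorem 3.2). A quadratic game attains this order, with an explicit constant (Theorem 4.2).

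c) For a Wasserstein GAN that learns a scalar Gaussian mean with gradient penalty $\gamma\in(0,2)$, the learning rates are almost surely summable and the limiting generator is almost surely wrong. This holds for all initial parameters and all $\epsilon,\delta$ (Theorem 4.1).

d) On a finite data set, training almost surely does not converge to a noisy equilibrium at which the statistic is nonzero on every minibatch (Theorem 3.3 and Proposition 4.1).

**Related works.** FDR-based scheduling originates with Yaida (2019), who uses running averages in minimization problems. Lang et al. (2019) observe that his test has a large variance and replace it by a statistical test. Other stationarity diagnostics appear in Pflug (1983), Chee and Toulis (2018), and Li and Xie (2024). The closest analysis is that of Pesme et al. (2020). They note the absence of convergence rates for the schedules of Pflug and Yaida, and prove that Pflug's statistic is uninformative after one cut on a quadratic loss. We follow the entire closed loop on nonlinear games, and know of no earlier convergence rate for an FDR schedule.

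Closed-loop results do exist for rules based on sign changes of the gradient (Kesten, 1958; Delyon and Juditsky, 1993). Plakhov and Cruz (2005) study a multiplicative rule of that kind whose limit may miss the solution. The threshold $a\lambda=1/2$ is classical for deterministic rates $a/t$ (Fabian, 1968). Our proofs borrow Lyapunov functions for transience from Lamperti (1960), the pattern of escape arguments from Pemantle (1990), and the slowest Koopman eigenfunction from dynamical systems (see Kvalheim and Revzen, 2019).

**Notations.**

- $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $\mathbb C$ is identified with $\mathbb R^2$. The Jacobian of a map $H$ is $\nabla H$.
- $\mathcal F_t$ is the history before minibatch $t$ is drawn, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.
- $a_t\sim b_t$ means $a_t/b_t\to1$. Positive constants $c,C$ may change between lines. Finitely many undefined terms of a series are discarded.

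## 2 GANs training under the FDR schedule

### 2.1 The schedule

Let $u=(\theta,\omega)\in\mathbb R^d$ collect the generator and discriminator parameters. Let $J(u,\zeta)$ be the loss on a random sample $\zeta$, which consists of a data point and a latent variable. Put
$$f=(\nabla_\theta J,-\nabla_\omega J),\qquad F(u)=\mathbb E f(u,\zeta),\qquad \Sigma(u)=\operatorname{Cov}f(u,\zeta).$$
Throughout, $F$ is $\mathcal C^2$, $\Sigma$ is continuous, and $\mathbb E|f(u,\zeta)|^4$ is locally bounded. For an i.i.d. minibatch $\zeta_1,\dots,\zeta_B$ with $B\ge2$, define
$$g=\frac1B\sum_{k=1}^Bf(u,\zeta_k),\qquad S=\frac1{B-1}\sum_{k=1}^B|f(u,\zeta_k)-g|^2,\qquad V=\langle u,g\rangle .$$
Relation (FDR2) of Cao and Guo states that $V$ and $\eta S/(2B)$ have the same mean under the invariant measure of their SDE with learning rate $\eta$.

Fix $\epsilon>0$, $\delta\in(0,1)$, $u_0\in\mathbb R^d$ and $\eta_0>0$. Let $g_t,S_t,V_t$ be computed at $u_t$ from a new minibatch. With simultaneous updates and a test at every step, their schedule is
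$$
u_{t+1}=u_t-\eta_tg_t,\qquad \eta_{t+1}=(1-\delta)^{I_t}\eta_t,\qquad
I_t=\mathbf 1\Big\{\Big|V_t-\frac{\eta_tS_t}{2B}\Big|<\epsilon\,\frac{\eta_tS_t}{2B}\Big\}.
$$
We call the event $I_t=1$ a *cut*. Let $p(u,\eta)$ be its probability at $(u,\eta)$, and set
$$p_t=p(u_t,\eta_t),\qquad \ell=-\log(1-\delta),\qquad N_t=\sum_{k<t}I_k,\qquad s_t=\sum_{k<t}\eta_k .$$
Thus $\eta_t=\eta_0e^{-\ell N_t}$, and $s_t$ is the time elapsed in the SDE approximation.

### 2.2 Three types of equilibria

**Definition 2.1.** Let $F(u^*)=0$ and $\Sigma(u^*)\ne0$. The equilibrium $u^*$ is

- *silent* if $p(u,\eta)=0$ for all $(u,\eta)$ near $(u^*,0)$;
- *regular*, with intensity $\kappa\in(0,\infty)$, if $p(u,\eta)/\eta\to\kappa$ as $(u,\eta)\to(u^*,0)$;
- *singular* for an orthogonal projection $P$ if $Pu^*=0$, $P\Sigma(u^*)\neq0$, and for some $c_1>0$,
$$p(u,\eta)\ge \frac{c_1\eta}{|Pu|}\qquad\text{whenever }|u-u^*|\le c_1\text{ and }0<\eta\le c_1|Pu|. \tag{1}$$

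Proposition 4.1 gives a criterion for each type. In GANs, $Pu$ is the last layer of the discriminator.

## 3 Convergence rate analysis of GANs training

### 3.1 Intuition

A cut occurs when $V$ falls in a window near zero of width proportional to $\eta$. If $V$ has a positive density there, then $p\approx\kappa\eta$. Cuts then arrive at rate $\kappa$ in SDE time, whether or not training has become stationary. In other words, $N_t$ behaves like the approximate counter of Morris (1978) and records the logarithm of the number of steps.

At a singular equilibrium, the spread of $V$ shrinks with $|Pu|$. The cutting rate in SDE time grows like $1/|Pu|$, so progress itself slows the training down. These heuristics are not used in the proofs.

### 3.2 Convergence rates

**Theorem 3.1.** *Suppose that*

- *3.1.a. $u^*$ is regular with intensity $\kappa$;*
- *3.1.b. the least real part $\lambda$ of the eigenvalues of $A=\nabla F(u^*)$ is positive;*
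- *3.1.c. there are $w\in\mathbb C^d$ and $\lambda_1\in\mathbb C$ with $w^TA=\lambda_1w^T$, $\operatorname{Re}\lambda_1=\lambda$ and $\Sigma(u^*)w\ne0$.*

*Then $\mathbb P(u_t\to u^*)\to1$ as $(u_0,\eta_0)\to(u^*,0)$. For every initialization, almost surely on $\{u_t\to u^*\}$,*
$$\frac{\log\eta_t}{\log t}\to-1,\qquad \frac{s_t}{\log t}\to\frac1{\kappa\ell},\qquad
\limsup_{t\to\infty}\frac{\log|u_t-u^*|}{\log t}=-\min\Big\{\frac12,\frac\lambda{\kappa\ell}\Big\}.$$
*If $\lambda<\kappa\ell/2$, the upper limit is a limit.*

Condition 3.1.c is automatic when $\Sigma(u^*)$ is invertible.

**Theorem 3.2.** *Fix an orthogonal projection $P$.*

1. *Almost surely, if $u_t$ converges to an equilibrium $u_\infty$ that is singular for $P$, then $s_t\to\infty$ and*
$$\liminf_{t\to\infty}|u_t-u_\infty|\log t>0 .$$
2. *Suppose that $d=2$, $P$ has rank one, $u^*$ is singular for $P$, and $\nabla F(u^*)$ has non-real eigenvalues. Then $\mathbb P(u_t\to u^*)=0$.*

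**Theorem 3.3.** *If $u^*$ is silent, then $\mathbb P(u_t\to u^*)=0$.*

**Remark 3.1.** No convexity or concavity is assumed. In Theorem 3.2(1) the limit may be random and need not be an isolated equilibrium.

### 3.3 Proofs of Theorems 3.1–3.3

#### 3.3.1 Preliminary analysis

We use three standard facts, each valid almost surely (Williams, 1991, Chapter 12; Robbins and Siegmund, 1971).

- **(M1)** For indicators $i_t$ that are $\mathcal F_{t+1}$-measurable, $\sum i_t$ and $\sum\mathbb E_ti_t$ diverge together. When they diverge, their partial sums are asymptotically equivalent.
- **(M2)** A martingale whose increments have conditional variances $v_t$ converges if $\sum v_t<\infty$, and is $o(\sum_{k<t}v_k)$ otherwise.
- **(M3)** Let $Y_t,a_t,b_t\ge0$ be adapted, with $\mathbb E_tY_{t+1}\le Y_t-a_t+b_t$. If $\sum b_t<\infty$, then $Y_t$ converges and $\sum a_t<\infty$. In particular, nonnegative terms with summable conditional means are summable.

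Many estimates below hold only under an $\mathcal F_t$-measurable condition, such as $u_t$ being near $u^*$. We use them on the event that the condition holds for all large $t$. This is justified by starting at time $n$, stopping at the first failure, and taking the union over $n$.

**The clock.** The first lemma relates the number of steps to the number of cuts.

**Lemma 3.1.**

1. *If $\Sigma(u^*)\ne0$, then almost surely on $\{u_t\to u^*\}$ we have $\eta_t\to0$ and $N_t\sim\sum_{k<t}p_k$.*
2. *Suppose that $\eta_t\to0$ and $s_t\to\infty$. For fixed $\tau>0$, let $t_\tau$ be the first index $k$ with $s_k\ge s_t-\tau$. Then*
$$\ell N_{t_\tau}-O(1)\le\log t\le\ell N_t+\log s_t+O(1). \tag{2}$$

*Proof.* Near $u^*$ we have $\mathbb E_t|g_t|^2\ge c$ and $\mathbb E_t|g_t|^4\le C$. By the Paley–Zygmund inequality and (M1), $g_t$ does not tend to zero. Since $\eta_tg_t\to0$ and $\eta_t$ is nonincreasing, $\eta_t\to0$. Hence $N_t\to\infty$, and (M1) gives part 1.

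For part 2, note that $s_t-s_{t_\tau}\to\tau$. For large $t$, monotonicity of the learning rate gives $\tau/2\le t\eta_{t_\tau}$ and $t\eta_t\le s_t$. Take logarithms. ∎

**Escape from the noise scale.** A cut enlarges the error when the error is measured in units of a power of $\eta_t$. The next lemma shows when this effect overcomes the drift. It allows any dependence between the cut and the step.

**Lemma 3.2.** *Let $U_t$ be an adapted vector process with $U_{t+1}=e^{bI_t}(U_t+\Delta_t)$, where $b>0$. Let $a_t\ge0$ be adapted and let $\mathcal E_t\in\mathcal F_t$. Suppose that on $\mathcal E_t\cap\{|U_t|\ge R_0\}$,*
$$\mathbb E_t\langle U_t,\Delta_t\rangle\ge-\mu a_t|U_t|^2,\qquad \mathbb E_t|\Delta_t|^2\le Ca_t|U_t|,\qquad p_t\ge\kappa_0a_t,$$
*with constants $0\le\mu<\kappa_0b$. Almost surely, if $\mathcal E_t$ holds for all large $t$ and $\limsup|U_t|=\infty$, then $|U_t|\ge1$ for all large $t$ and $\sum a_t/|U_t|<\infty$.*

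*Proof.* Since $(1-e^{-\alpha b})/\alpha\to b$ as $\alpha\to0$, we can choose $\alpha\in(0,1)$ and $0<q<1-e^{-\alpha b}$ with $\kappa_0q>\alpha\mu$. For every unit vector $\nu$, vector $z$, $i\in\{0,1\}$ and $y\in(0,1]$,
$$\min\{1,\;ye^{-\alpha bi}|\nu+z|^{-\alpha}\}\le y\,(1-\alpha\langle\nu,z\rangle-qi)+C|z|^2. \tag{3}$$
For small $|z|$, this follows from Taylor's formula and $(1-e^{-\alpha b})|\nu+z|^{-\alpha}\ge q$. For the remaining $z$, the right side exceeds $1$ once $C$ is large.

Let $\chi(U)=\min\{1,|U|^{-\alpha}\}$. Apply (3) with $\nu=U_t/|U_t|$, $z=\Delta_t/|U_t|$ and $y=|U_t|^{-\alpha}$. Because $\alpha<1$, there is $R\ge\max\{1,R_0\}$ such that on $\mathcal E_t\cap\{|U_t|\ge R\}$,
$$\mathbb E_t\chi(U_{t+1})\le\chi(U_t)\big(1-(\kappa_0q-\alpha\mu)a_t\big)+\frac{Ca_t}{|U_t|}\le\chi(U_t)-\frac{a_t}{|U_t|}.$$

Fix $n$ and $R'>R$. Start at the first $t\ge n$ with $|U_t|\ge R'$, and stop when $\mathcal E_t$ fails or $|U_t|<R$. Over this period, $\chi(U_t)$ is a nonnegative supermartingale, and $\sum a_t/|U_t|$ is finite by (M3). By the maximal inequality, the period ends with $|U_t|<R$ with probability at most $(R/R')^\alpha$.

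If $\mathcal E_t$ holds for all $t\ge n$ and $\limsup|U_t|=\infty$, the period does start and can end in no other way. Letting $R'\to\infty$ finishes the proof. ∎

**Following the mean flow.** Once a quantity is far above the noise scale, its logarithm evolves as under $\dot u=-F(u)$.

**Lemma 3.3.** *Let $H$ be a $\mathcal C^2$ map from $\mathbb R^d$ to a Euclidean space. Almost surely, if $(u_t)$ is bounded, $H(u_t)\neq0$ for large $t$, and $\sum\eta_t^2/|H(u_t)|^2<\infty$, then $\eta_t|g_t|=o(|H(u_t)|)$ and*
$$\log|H(u_t)|+\sum_{k<t}\eta_k\frac{\langle H,\nabla H\,F\rangle}{|H|^2}(u_k)\quad\text{converges}.$$
*If $H$ is complex valued, then $\arg H(u_t)$ can be chosen with increments tending to zero, and $\arg H(u_t)+\sum_{k<t}\eta_k\operatorname{Im}(\nabla H\,F/H)(u_k)$ converges.*

*Proof.* Let $y_t=\eta_t/|H(u_t)|$. By (M3), $\sum y_t^2|g_t|^2<\infty$, which gives the first claim. Since the path is bounded, Taylor's formula gives
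$$\log|H(u_{t+1})|-\log|H(u_t)|=-\eta_t\frac{\langle H(u_t),\nabla H(u_t)g_t\rangle}{|H(u_t)|^2}+O(y_t^2|g_t|^2).$$
The errors are summable. Replacing $g_t$ by $F(u_t)$ changes the sum by a martingale with conditional variances $O(y_t^2)$, which converges by (M2). The same expansion applies to the principal complex logarithm of $H(u_{t+1})/H(u_t)$. ∎

#### 3.3.2 Remaining proofs

**Proof of Theorem 3.1.** Write $x_t=u_t-u^*$.

*Step 1: convergence.* Fix $\rho\in(0,\lambda)$. Lyapunov's equation for $A-\rho I$ gives a positive definite quadratic form $Q$ with $\nabla Q(x)Ax=2\rho Q(x)+|x|^2$. For $(u_t,\eta_t)$ near $(u^*,0)$, it follows that
$$\mathbb E_tQ(x_{t+1})\le(1-2\rho\eta_t)Q(x_t)+C\eta_t^2. \tag{4}$$
There we also have $\kappa\eta_t/2\le p_t\le2\kappa\eta_t$, so $\mathbb E_t\eta_{t+1}\le\eta_t-\delta\kappa\eta_t^2/2$.

Take $\eta_0$ small and $C'$ large. Until $u_t$ leaves a small fixed ball around $u^*$, the process $Q(x_t)+C'\eta_t$ decreases in conditional mean by at least $2\rho\eta_tQ(x_t)+\eta_t^2$ per step. The probability of leaving is therefore $O(|x_0|^2+\eta_0)$.

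If $u_t$ never leaves, (M3) shows that $\eta_t\to0$, that $Q(x_t)$ converges, and that $\sum\eta_tQ(x_t)<\infty$. There are infinitely many cuts, so (M1) and $p_t\le2\kappa\eta_t$ give $\sum\eta_t=\infty$. Hence $x_t\to0$, which proves the first assertion. From now on we work on $\{u_t\to u^*\}$.

*Step 2: the clock and the upper bound.* Lemma 3.1 gives $N_t\sim\kappa s_t\to\infty$. By (2),
$$\log t\sim\kappa\ell s_t\sim-\log\eta_t. \tag{5}$$
Let $\rho<\min\{\lambda,\kappa\ell/2\}$. Then $\eta_t^2e^{2\rho s_t}\le\eta_te^{-cs_t}$ for large $t$, and these terms are summable. By (4) and (M3), $e^{2\rho s_t}Q(x_t)$ converges. Thus $|x_t|=O(e^{-\rho s_t})$, and (5) gives the upper bound on the exponent.

*Step 3: a coordinate for the slowest mode.* Let $Y_s(u)$ be the flow of $\dot u=-F(u)$, and let $\mathcal R(u)=F(u)-A(u-u^*)$. Fix $\lambda'\in(\lambda/2,\lambda)$. Near $u^*$, the flow contracts at rate $\lambda'$ in the norm $\sqrt Q$ built with $\rho=\lambda'$. The variational equations then give
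$$|Y_s-u^*|+|\nabla Y_s|+|\nabla^2Y_s|\le Ce^{-\lambda's}.$$
Since $\mathcal R$ and $\nabla\mathcal R$ vanish at $u^*$, the map $\mathcal R\circ Y_s$ and its first two derivatives are $O(e^{-2\lambda's})$. Therefore
$$\psi(u):=\lim_{s\to\infty}e^{\lambda_1s}w^T(Y_s(u)-u^*)=w^T(u-u^*)-\int_0^\infty e^{\lambda_1s}w^T\mathcal R(Y_s(u))\,ds$$
is $\mathcal C^2$ near $u^*$. It satisfies $\psi(u^*)=0$, $\nabla\psi(u^*)=w^T$ and $\psi\circ Y_s=e^{-\lambda_1s}\psi$, so that $\nabla\psi\,F=\lambda_1\psi$. Extend $\psi$ from a smaller neighborhood to a compactly supported $\mathcal C^2$ function. Multiplying $w$ by $\sqrt{-1}$ if necessary, assume $\Sigma(u^*)\operatorname{Re}w\ne0$.

Set
$$U_t=\frac{\psi(u_t)}{\sqrt{\eta_t}},\qquad \Delta_t=\frac{\psi(u_{t+1})-\psi(u_t)}{\sqrt{\eta_t}}.$$
Then $U_{t+1}=e^{\ell I_t/2}(U_t+\Delta_t)$ and $\Delta_t=-\sqrt{\eta_t}\,\nabla\psi(u_t)g_t+O(\eta_t^{3/2}|g_t|^2)$. Hence, near $(u^*,0)$ and for some $v_0>0$,
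$$\mathbb E_t\Delta_t=-\lambda_1\eta_tU_t+O(\eta_t^{3/2}),\qquad \mathbb E_t(\operatorname{Re}\Delta_t)^2\ge v_0\eta_t,\qquad |\Delta_t|\le C\sqrt{\eta_t}\,|g_t|. \tag{6}$$

*Step 4: $U_t$ is unbounded.* Fix an integer $R$ and suppose that $|U_t|\le R$ for all $t$. Choose $K>0$ with $K^2v_0/2-K|\lambda_1|R\ge2$. Let $\chi$ be an even $\mathcal C^3$ function that has bounded derivatives, is nondecreasing on $[0,\infty)$, and equals $\cosh(Kx)$ on $[-R,R]$. With $X_t=\operatorname{Re}U_t$,
$$\chi(X_{t+1})-\chi(X_t)\ge W_t:=\chi(X_t+\operatorname{Re}\Delta_t)-\chi(X_t).$$
Taylor's formula and (6) give $\mathbb E_tW_t\ge2\eta_t-C\eta_t^{3/2}$ and $\mathbb E_tW_t^2\le C\eta_t$. By (M2), $\chi(X_t)\ge(2-o(1))s_t\to\infty$, a contradiction.

So $\limsup|U_t|=\infty$. Since $|\psi(u_t)|\le C|x_t|$, relation (5) shows that the upper limit in the theorem is at least $-1/2$. This settles the case $\lambda\ge\kappa\ell/2$.

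*Step 5: the case $\lambda<\kappa\ell/2$.* Choose $\mu>\lambda$ and $\kappa_0<\kappa$ with $\mu<\kappa_0\ell/2$. By (6), Lemma 3.2 applies near $(u^*,0)$ with $b=\ell/2$, $a_t=\eta_t$ and $R_0=1$. It yields
$$\sum\frac{\eta_t^2}{|\psi(u_t)|^2}=\sum\frac{\eta_t}{|U_t|^2}<\infty .$$
By Lemma 3.3 with $H=\psi$, the sequence $\log|\psi(u_t)|+\lambda s_t$ converges. Hence $\liminf e^{\lambda s_t}|x_t|>0$, and (5) completes the proof. ∎

**Proof of Theorem 3.2.** Each equilibrium that is singular for $P$ is the center of an open ball on which (1) applies, $|F|\le c_1\ell/2$, and $\mathbb E|Pg|^2\ge v_0>0$. Countably many of these balls cover all such equilibria. Fix one ball $O$, and work on the event that $u_t$ converges to such an equilibrium $u_\infty\in O$.

*Step 1: the learning rate falls far below $|Pu_t|$.* Set $U_t=Pu_t/\eta_t$, so that $U_{t+1}=e^{\ell I_t}(U_t-Pg_t)$. Then
$$|U_{t+1}|^2-|U_t|^2\ge-2\langle U_t,Pg_t\rangle+|Pg_t|^2 .$$
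Suppose that $U_t$ is bounded. Since $F(u_t)\to0$, the right side eventually has conditional mean at least $v_0/2$ and bounded conditional variance. By (M2), $|U_t|\to\infty$, a contradiction. Thus $\limsup|U_t|=\infty$.

Apply Lemma 3.2 with $\mathcal E_t=\{u_t\in O\}$ and
$$b=\ell,\quad \Delta_t=-Pg_t,\quad a_t=\min\{1,|U_t|^{-1}\},\quad \kappa_0=c_1,\quad \mu=c_1\ell/2,\quad R_0=\max\{1,c_1^{-1}\}.$$
Its three hypotheses follow from the bound on $|F|$, the moment bound, and (1), respectively. We obtain
$$\sum_t\frac{\eta_t^2}{|Pu_t|^2}<\infty. \tag{7}$$
In particular, $\eta_t\to0$ and (1) applies at all large times.

*Step 2: the logarithmic bound.* Let $H(u)=(F(u),Pu)$ and $r_t=|H(u_t)|$. Let $L$ bound the operator norm of $\nabla H$ on $O$, so that $|\nabla H\,F|\le L|H|$ there. By (7) and Lemma 3.3, for all large $k\le t$,
$$0<r_k\le2e^{L(s_t-s_k)}r_t .$$
Since $r_t\to0$, this forces $s_t\to\infty$.

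Use the indices $t_1,t_2$ of Lemma 3.1. For $t_2\le k<t_1$, we have $|Pu_k|\le r_k\le2e^{2L}r_t$. The sum of these $\eta_k$ tends to $1$. By (1), for large $t$,
$$\sum_{k<t_1}p_k\ge\frac{c_1}{4e^{2L}r_t}.$$
Now (M1) and (2) give $\log t\ge c/r_t-O(1)$. Finally, $H(u_\infty)=0$ implies $r_t\le L|u_t-u_\infty|$. This proves part 1.

*Step 3: non-real eigenvalues.* In the setting of part 2, suppose that $u_t\to u^*$. By (7) and Lemma 3.3, $|Pu_{t+1}-Pu_t|=o(|Pu_t|)$. Hence $u_t$ eventually stays on one side of the line $\{Pu=0\}$, which passes through $u^*$.

Let $w$ be a left eigenvector of $\nabla F(u^*)$, with eigenvalue $\lambda_1\notin\mathbb R$, and let $H(u)=w^T(u-u^*)$. The map $x\mapsto w^Tx$ is a real-linear isomorphism from $\mathbb R^2$ to $\mathbb C$. Thus $|H(u_t)|\ge c|Pu_t|$ and $(\nabla H\,F/H)(u_t)\to\lambda_1$. By (7) and Lemma 3.3,
$$\arg H(u_t)\sim-s_t\operatorname{Im}\lambda_1,$$
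with increments tending to zero. This is impossible for a sequence that stays in an open half-plane bounded by a line through $0$. ∎

**Proof of Theorem 3.3.** On $\{u_t\to u^*\}$, Lemma 3.1 gives $\eta_t\to0$ and $\sum p_t=\infty$. Silence gives $p_t=0$ for large $t$, a contradiction. ∎

## 4 The long-run behavior of GANs training from arbitrary parameters

The results above are local. We now give global results for two models.

### 4.1 Two Gaussian models

**A Wasserstein GAN.** Let $\sigma,\gamma>0$. The data are $X\sim N(\theta^*,\frac{\sigma^2}2I_m)$, and the independent latent variable is $Z\sim N(0,\frac{\sigma^2}2I_m)$. Take the generator $G_\theta(z)=\theta+z$, the discriminator $D_\omega(x)=\langle\omega,x\rangle$, and the loss
$$J=D_\omega(X)-D_\omega(G_\theta(Z))-\frac\gamma2|\omega|^2. \tag{GAN}$$
This is the mean-learning problem of Daskalakis et al. (2018), with the gradient penalty of Mescheder et al. (2018). Its only equilibrium is $u^*=(\theta^*,0)$.

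**A quadratic game.** For $\lambda,\sigma>0$, any matrix $M$, and a standard Gaussian vector $(\zeta_\theta,\zeta_\omega)\in\mathbb R^d$, let
$$J=\frac\lambda2(|\theta|^2-|\omega|^2)+\theta^TM\omega+\sigma\big(\langle\zeta_\theta,\theta\rangle-\langle\zeta_\omega,\omega\rangle\big). \tag{QG}$$
Its only equilibrium is $u^*=0$.

In both models, $f=A(u-u^*)+\sigma P\xi$ with $\xi$ standard Gaussian. The matrices and projections are, respectively,
$$A=\begin{pmatrix}0&-I\\ I&\gamma I\end{pmatrix},\ \ Pu=(0,\omega)\qquad\text{and}\qquad A=\begin{pmatrix}\lambda I&M\\-M^T&\lambda I\end{pmatrix},\ \ P=I .$$
All eigenvalues have positive real part. Thus the deterministic rates $a/t$, with $a$ large enough, give errors of order $t^{-1/2}$ (Fabian, 1968).

Let $Q$ be the positive definite quadratic form with $\nabla Q(x)Ax=|x|^2$. Fix $\bar\eta>0$ such that $\bar\eta\,Q(Ax)\le|x|^2/2$ for all $x$. Below, $\eta_0\le\bar\eta$, while $u_0,\epsilon,\delta$ and $B$ are arbitrary.

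**Theorem 4.1.** *In (GAN), almost surely $u_t$ converges to a point $(\theta_\infty,0)$ and*
$$\liminf_{t\to\infty}|u_t-u^*|\log t>0.$$
*If $m=1$ and $\gamma<2$, then almost surely $\sum_t\eta_t<\infty$ and $\theta_\infty\ne\theta^*$.*

**Theorem 4.2.** *In (QG), almost surely*
$$\lim_{t\to\infty}|u_t|\log t=r_*:=\frac{\epsilon\,\ell\,d\,\sigma}{\lambda\sqrt{2\pi B}} .$$

**Proof of Theorems 4.1 and 4.2.**

*Step 1: the probability of a cut.* For $Pu\ne0$, the variable $V/|Pu|$ is Gaussian with variance $\sigma^2/B$. Its mean is $\gamma|\omega|-\langle\theta^*,\omega\rangle/|\omega|$ in (GAN) and $\lambda|u|$ in (QG). Both means are bounded on bounded sets. This variable is independent of $S$, whose law does not depend on $u$ and has mean $\sigma^2\operatorname{rank}P$.

With $y=\eta/|Pu|$, a cut means that $V/|Pu|$ lies in the interval of length $\epsilon yS/B$ centered at $yS/(2B)$. Put $c_0=\epsilon\sigma\operatorname{rank}P/\sqrt{2\pi B}$. Bounds on the Gaussian density give, for each ball $K$ and some $c_K>0$,
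$$p\le c_0y\quad\text{whenever }Pu\neq0,\qquad p\ge c_Ky\quad\text{if }u\in K\text{ and }y\le1. \tag{8}$$
Hence $u^*$ is singular for $P$. In (QG), dominated convergence also gives
$$p/y\to c_0\quad\text{as }(u,y)\to(0,0). \tag{9}$$

*Step 2: convergence.* Let $K$ be a ball and suppose $u_t\in K$. Given $\mathcal F_t$, the vector $Pu_{t+1}/\eta_t$ is Gaussian with covariance $\sigma^2P/B$. So, with probability at least a constant $c>0$, we have $|Pu_{t+1}|\ge\eta_t$ and $u_{t+1}$ lies in a fixed larger ball. On this event, either step $t$ was a cut, or (8) gives $p_{t+1}\ge c\eta_t$. Therefore
$$\mathbb E_t[\eta_t-\eta_{t+2}]\ge c\,\eta_t^2\,\mathbf 1\{u_t\in K\}.$$
Taking expectations and telescoping shows that $\sum\eta_t^2\mathbf 1\{u_t\in K\}<\infty$ almost surely.

Write $x_t=u_t-u^*$. For a sufficiently large ball $K$,
$$\mathbb E_tQ(x_{t+1})\le Q(x_t)-\tfrac12\eta_t|x_t|^2+C\eta_t^2\le Q(x_t)-\tfrac14\eta_t|x_t|^2+C\eta_t^2\mathbf 1\{u_t\in K\}.$$
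By (M3), $Q(x_t)$ converges and $\sum\eta_t|x_t|^2<\infty$. If $\sum\eta_t=\infty$, it follows that $u_t\to u^*$.

If $\sum\eta_t<\infty$, then boundedness of the path and (M3) give $\sum\eta_t|g_t|<\infty$. So $u_t$ has a limit $u_\infty$. There are infinitely many cuts, so $\sum p_t=\infty$, and the upper bound in (8) forces $Pu_\infty=0$.

*Step 3: the model (GAN).* By Step 2, $u_t\to(\theta_\infty,0)$. The logarithmic bound is trivial if $\theta_\infty\ne\theta^*$, and otherwise follows from Theorem 3.2(1).

For $m=1$, the eigenvalues of $A$ solve $z^2-\gamma z+1=0$, so they are non-real when $\gamma<2$. Theorem 3.2(2) then excludes convergence to $u^*$. By Step 2, $\sum\eta_t<\infty$.

*Step 4: the model (QG).* Here $P=I$, so Step 2 gives $u_t\to0$. Theorem 3.2 and its proof give $s_t\to\infty$ and (7). Since $\langle u,Au\rangle=\lambda|u|^2$, Lemma 3.3 with $H(u)=u$ yields $|u_t|\sim\Lambda e^{-\lambda s_t}$ for a random $\Lambda\in(0,\infty)$. By (9), (M1) and $\eta_t\to0$,
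$$N_t\sim\frac{c_0}\Lambda\sum_{k<t}\eta_ke^{\lambda s_k}\sim\frac{c_0e^{\lambda s_t}}{\lambda\Lambda}\sim\frac{c_0}{\lambda|u_t|}.$$
In particular, $N_{t_\tau}/N_t\to e^{-\lambda\tau}$ and $\log s_t=o(N_t)$. Applying (2) and then letting $\tau\to0$ gives $\log t\sim\ell N_t$. Hence $|u_t|\log t\to\ell c_0/\lambda=r_*$. ∎

### 4.2 Discussions

**Verifiability of the assumptions.** The following criteria identify the three types beyond the Gaussian models.

**Proposition 4.1.** *Let $F(u^*)=0$ and $\Sigma(u^*)\ne0$.*

1. *Suppose that $\zeta$ takes finitely many values, $f$ is continuous in $u$, and no minibatch gives $V=0$ at $u^*$. Then $u^*$ is silent.*

2. *Suppose that, for $u$ near $u^*$, the pair $(V,S)$ has a density $\varrho_u(v,s)\le\bar\varrho(s)$ with $\int s\bar\varrho(s)\,ds<\infty$. Suppose also that, for almost every $s$, this density is continuous in $(u,v)$ at $(u^*,0)$. Then $u^*$ is regular with*
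$$\kappa=\frac\epsilon B\int_0^\infty s\,\varrho_{u^*}(0,s)\,ds,$$
*provided this number is positive. If instead $f(u,\zeta)$ is Gaussian for $u$ near $u^*$ and $u^{*T}\Sigma(u^*)u^*>0$, then $u^*$ is regular with*
$$\kappa=\frac{\epsilon\operatorname{Tr}\Sigma(u^*)}{\sqrt{2\pi B\,u^{*T}\Sigma(u^*)u^*}}. \tag{10}$$

3. *Let $B\ge3$, let $\zeta$ take values in an open convex set on which it has a positive continuous density, and let $f$ be $\mathcal C^2$ in $(u,\zeta)$. Write $v(u,\zeta)=\langle u,f(u,\zeta)\rangle$. Then $u^*$ is singular for $P$ if*
   - *(i) $Pu^*=0$, and $v(u,\cdot)\equiv0$ whenever $Pu=0$;*
   - *(ii) $Pf(u^*,\cdot)$ is not constant on any nonempty open set;*
   - *(iii) for each unit vector $\nu$ in the range of $P$, the function $\langle\nu,\nabla_uv(u^*,\cdot)\rangle$ takes both signs.*

*Proof.* For part 1, near $u^*$ the quantity $|V|$ is bounded away from zero and $S$ is bounded, uniformly over minibatches. A cut requires $|V|\le(1+\epsilon)\eta S/(2B)$, which fails for small $\eta$.

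For part 2, integrate the density over the window of length $\epsilon\eta s/B$ and use dominated convergence. In the Gaussian case, $V$ is independent of $S$, with mean $\langle u,F(u)\rangle\to0$ and variance $u^T\Sigma(u)u/B$. Also $\mathbb ES=\operatorname{Tr}\Sigma(u)$, and $\mathbb ES^2$ is locally bounded. The same integration gives (10).

For part 3, condition (ii) gives $P\Sigma(u^*)\neq0$. By (i),
$$v=\langle Pu,W\rangle,\qquad W(u,\zeta)=\int_0^1\nabla_uv(u-rPu,\zeta)\,dr .$$
Suppose that (1) fails for every $c_1$. Then there are $u^j\to u^*$ and $\eta^j>0$ with $y_j=\eta^j/|Pu^j|\to0$ and $p(u^j,\eta^j)/y_j\to0$. Passing to a subsequence, assume $Pu^j/|Pu^j|\to\nu$.

Regard $\Psi_j=V/|Pu^j|-y_jS/(2B)$, evaluated at $u^j$, as a function of the minibatch. A cut means $|\Psi_j|<\epsilon y_jS/(2B)$. On compact sets, the functions $\Psi_j$ are uniformly Lipschitz and converge uniformly to $B^{-1}\sum_k\langle\nu,\nabla_uv(u^*,\zeta_k)\rangle$.

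By (iii), there is one minibatch on which every term of this sum is negative and another on which every term is positive. By (ii), we can choose them so that their $2B$ sample gradients at $u^*$ are distinct. Join them by a polygonal path $\Gamma$ that moves one sample at a time. Since $B\ge3$, two samples with distinct gradients are always at rest, so $S>0$ along $\Gamma$.

For large $j$ and all translations $a$ in a small fixed ball, $S\ge c$ on $\Gamma+a$ and $\Psi_j$ changes sign there. By the Lipschitz bound, a portion of $\Gamma+a$ of length at least $cy_j$ triggers a cut. The minibatch density is bounded below near $\Gamma$, so integrating over $a$ gives $p(u^j,\eta^j)\ge cy_j$, a contradiction. ∎

Condition (i) comes from the structure of GANs. Suppose the discriminator is a function of $\langle h,\varphi(x)\rangle$, where $h=Pu$ is its last layer, without bias, and $\varphi$ may have trainable parameters. At $h=0$ the loss does not depend on any other parameter, so every term of $\langle u,f\rangle$ vanishes. For the vanilla and Wasserstein losses, $h=0$ together with a generator that matches the data is an equilibrium. Conditions (ii) and (iii) concern the sampling noise and must be checked in each model.

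**Implications for GANs training.** The intensity $\kappa$ depends on the noise and on the position of $u^*$, but not on $\nabla F(u^*)$. To obtain the exponent $1/2$, the product $\epsilon\ell$ must therefore be tuned to $\lambda$, just as $a$ must be in the schedule $a/t$.

The choice of origin also matters. Translate (QG) so that its equilibrium is $u^*\ne0$. By (10) and Theorem 3.1, the exponent on $\{u_t\to u^*\}$ is
$$\min\{1/2,\ |u^*|/r_*\},$$
whereas the error at $u^*=0$ is asymptotic to $r_*/\log t$.

This dependence gives a local remedy. The statistic may be replaced by $\langle u-\bar u,g\rangle$ for a fixed $\bar u$, a freedom noted by Yaida (2019). In (GAN), take $\bar u=(0,\bar\omega)$ with $\bar\omega\ne0$. By (10), the equilibrium becomes regular with $\kappa=c_0/|\bar\omega|$. Every left eigenvector of $A$ has a nonzero $\omega$-component, so condition 3.1.c holds. Theorem 3.1 then restores the exponent $1/2$ once $|\bar\omega|\ge\ell c_0/(2\lambda)$.

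**Scope.** Theorems 3.1–3.3 use the test only through $p(u,\eta)$. They therefore also cover tests run on a separate minibatch or at independently sampled steps. They do not cover the growing averaging windows of Yaida (2019) and Lang et al. (2019). The three types are also not exhaustive. In particular, we do not classify equilibria of finite data sets at which $V$ vanishes on some minibatch.
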